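# STOCHASTIC ADMM WITHOUT AVERAGING: LAST-ITERATE PRIMAL-DUAL RATES USING A GROWING PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work studies the last iterate of the stochastic alternating direction method of multipliers (SADMM) for two-block convex stochastic programs with a linear coupling constraint. The known $O(1/\sqrt n)$ bound on the Lagrangian gap of SADMM concerns averaged iterates, and with the original parameters the gap of the last iterate need not vanish. We let the penalty grow and use its increment as the dual step size. We assume a saddle point, solvable subproblems, and stochastic subgradients with bounded second moment. When the horizon $n$ is fixed in advance, the last primal-dual iterate then has expected gap $O(1/\sqrt n)$ over any bounded set of comparison points. Smoothness, strong convexity and compactness are not needed. Without a horizon, the rate is $O(\sqrt{\log n/n})$ if the stochastic block has a bounded domain, and $O(\log n/\sqrt n)$ in general. Under light tails the bounds hold with high probability. The fixed-horizon bound in expectation is optimal up to an absolute constant among deterministic schedules that obey the usual step size restriction.

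***Index Terms***— Stochastic programming, alternating direction method of multipliers, last-iterate convergence, Lagrangian gap

## 1. INTRODUCTION

Many planning problems combine an expected cost, a deterministic cost and a linear constraint that couples the two. Motivated by day-ahead power procurement, Wang, Hong, Chang, Razaviyayn and Luo [1] proposed SADMM for such problems. Each iteration takes one stochastic subgradient step, one exact block minimization and one multiplier update. Their main theorem bounds the Lagrangian gap of the *averaged* iterates by $O(1/\sqrt n)$ on compact sets.

In this paper, we ask whether the averaging can be removed. The iterates themselves are outputs of a projection or a block minimization, so they carry active bounds and zero entries that an average generally loses. The exponent $1/2$ cannot be improved in the worst case [2].

Several works have refined the guarantees of stochastic ADMM and related methods. Reference [3] gave bounds in expectation and in probability, and [4, 5] improved the dependence on the problem constants. However, these bounds concern averages. Nonergodic rates were obtained by Nesterov-type extrapolation for deterministic problems [6], smooth finite sums [7], and smooth expectations with growing batches [8]. In those methods the output is a recursively formed combination of inner iterates. The last-iterate results of [9] concern smooth minimax problems.

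Without a coupling constraint, the last iterate is well understood. The stochastic subgradient method has rate $O(\log n/\sqrt n)$ with standard steps [10] and $O(1/\sqrt n)$ with horizon-dependent steps [11–13]. For steps fixed without a horizon, the best order is $\sqrt{\log n/n}$ [14]. Applying [13] to a quadratic penalty function would control the primal variables at a fixed horizon, but it says nothing about a multiplier iterate. We are not aware of an $O(1/\sqrt n)$ last-iterate bound on the full Lagrangian gap for a single-sample stochastic ADMM on general nonsmooth convex problems.

In this paper, we prove such a bound for a fixed horizon, together with horizon-free versions. The method uses the three updates of [1], with the primal blocks taken in the opposite order and a new rule for the parameters: *the dual step size equals the increment of the penalty*. Two difficulties have to be overcome: *1)* the primal steps descend on an augmented Lagrangian that changes randomly at every iteration, and *2)* the multipliers are not confined to a bounded set. The rule yields one energy estimate that resolves both and also bounds the dual gap. We then show that the original parameters fail and that the new fixed-horizon bound is tight.

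Some ingredients come from earlier work. The moving comparison point in Lemma 3 and the linearly decaying step are from [12, 13]. The auxiliary noise sequence in Lemma 2 follows [15]. Growing penalties and damped multiplier steps have been used in other settings in [16–18].

## 2. PROBLEM FORMULATION

In this section, we state the problem and recall the result of [1].

### 2.1. Model and Assumptions

Let $\mathcal X$ and $\mathcal Y$ be nonempty closed convex sets in Euclidean spaces, and write $u=(x,y)$. Consider

$$\min_{u\in\mathcal X\times\mathcal Y}\ \theta(u):=F(x)+g(y)\quad\text{s.t.}\quad r(u):=Ax+By-b=0,\tag{1}$$

where $F(x)=\mathbb E_\xi[f(x,\xi)]$ and $g$ are finite and convex on $\mathcal X$ and $\mathcal Y$. Define

$$\mathcal L(u,\lambda)=\theta(u)-\langle\lambda,r(u)\rangle,\qquad \mathcal L_\rho(u,\lambda)=\mathcal L(u,\lambda)+\tfrac\rho2\|r(u)\|^2 .$$

We use the following assumptions.

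- **(A1)** The samples $\xi^1,\xi^2,\dots$ are i.i.d.
- **(A2)** A measurable oracle $\hat f$ satisfies $F'(x):=\mathbb E\hat f(x,\xi)\in\partial F(x)$ and $\mathbb E\|\hat f(x,\xi)\|^2\le G^2$ for all $x\in\mathcal X$, where $G>0$.
- **(A3)** $\mathcal L$ has a saddle point $(u^\star,\lambda^\star)$. The minimum of $\mathcal L_\rho$ over $y\in\mathcal Y$ is always attained, and a minimizer is chosen measurably.

For the high-probability statements only, we add:

- **(A4)** $\mathbb E\exp(\|\hat f(x,\xi)\|^2/G^2)\le e$ for all $x\in\mathcal X$.

Let $\theta^\star=\theta(u^\star)$. By (A3), $r(u^\star)=0$ and $\mathcal L(u,\lambda^\star)\ge\theta^\star$ on $\mathcal X\times\mathcal Y$. By (A2), $F$ is $G$-Lipschitz on $\mathcal X$. We fix $a>0$ with $a\ge\|A\|$ and write $\Delta=\operatorname{diam}\mathcal X\le\infty$.

### 2.2. The Averaged Guarantee

The SADMM of [1] uses a constant penalty $\rho$, the dual step size $\rho$, and the primal step size

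$$\gamma_k=\min\Big\{\frac1{2\rho\|A\|^2},\ \frac1{\sqrt{k+1}}\Big\}.\tag{2}$$

For compact $\mathcal X$ and $\mathcal Y$, Theorem 1 of [1] states that the averages $(\hat u^n,\hat\lambda^n)$ satisfy

$$\mathcal L(\hat u^n,\lambda)-\mathcal L(v,\hat\lambda^n)\le\frac{M_0+M_1\sqrt{n+1}}{n+1}$$

for comparison points $(v,\lambda)$. We read this bound in expectation and with $\lambda$ in a bounded set. Our aim is to replace $(\hat u^n,\hat\lambda^n)$ by $(u^n,\lambda^n)$.

## 3. PROPOSED STOCHASTIC ADMM

In this section, we describe the algorithm, state its convergence rates, and prove them.

---

**Algorithm 1: SADMM with a growing penalty**

Choose $x^0\in\mathcal X$, $\lambda^0$ and deterministic step sizes $\gamma_k,\alpha_k>0$. Set $\rho_0=0$. For $k=1,2,\dots$, set $\rho_k=\rho_{k-1}+\alpha_k$ and compute

$$y^k\in\operatorname*{argmin}_{y\in\mathcal Y}\ \mathcal L_{\rho_k}\big((x^{k-1},y),\lambda^{k-1}\big),\tag{3}$$

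$$x^k=\mathcal P_{\mathcal X}\big\{x^{k-1}-\gamma_k[\hat f(x^{k-1},\xi^k)-A^T\mu^k]\big\},\quad \mu^k:=\lambda^{k-1}-\rho_k\,r(x^{k-1},y^k),\tag{4}$$

$$\lambda^k=\lambda^{k-1}-\alpha_k\,r(x^k,y^k).\tag{5}$$

---

An iteration costs the same as in [1]. We consider three schedules, each with an arbitrary constant $c>0$ and an associated rate $\kappa_n$.

| Schedule | Requires | $\gamma_k$ | $\alpha_k/\gamma_k$ | $\kappa_n$ |
|---|---|---|---|---|
| S1 | horizon $n$ | $c(n+1-k)/n^{3/2}$ | $1/(2a^2c^2)$ | $1/\sqrt n$ |
| S2 | $\Delta<\infty$ | $c/\sqrt{k\ln(ek)}$ | $\ln(ek)/(4a^2c^2)$ | $\sqrt{\ln(en)/n}$ |
| S3 | neither | $c/\sqrt k$ | $1/(4a^2c^2)$ | $\ln(en)/\sqrt n$ |

For $v=(x,y)$, define

$$\omega(v,\lambda)=\frac{\|x-x^\star\|^2+\|r(v)\|^2/a^2}{c}+ca^2\|\lambda-\lambda^\star\|^2,\qquad M=\frac{D_0^2}{c}+ca^2\|\lambda^0-\lambda^\star\|^2,$$

where $D_0=\|x^0-x^\star\|$ for S1 and S3, and $D_0=\Delta$ for S2.

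**Theorem 1** *Assume (A1)–(A3), let $n\ge2$, and run Algorithm 1 with S1, S2 or S3. There are an absolute constant $C$ and a random variable $\mathcal E_n\ge0$ such that, simultaneously for all $v\in\mathcal X\times\mathcal Y$ and all $\lambda$,*

$$\mathcal L(u^n,\lambda)-\mathcal L(v,\lambda^n)\le\mathcal E_n+C\kappa_n\,\omega(v,\lambda),\qquad \mathbb E\,\mathcal E_n\le C\kappa_n\,(M+cG^2).\tag{6}$$

*If (A4) also holds, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_n\le C\kappa_n\big(M+cG^2\ln(4/\delta)\big).$$

Since $\mathcal E_n$ does not depend on $(v,\lambda)$, a supremum over comparison points may be taken inside the expectation. For example, let $\mathrm{Gap}_n$ be the supremum of the left side of (6) over

$$\|x-x^\star\|\le D,\qquad\|r(v)\|\le aD,\qquad\|\lambda-\lambda^\star\|\le R.$$

If $\|x^0-x^\star\|\le D$ and $\|\lambda^0-\lambda^\star\|\le R$, then S1 with $c=D/(G+aR)$ gives

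$$\mathbb E\,\mathrm{Gap}_n\le\frac{5C\,D(G+aR)}{\sqrt n}.\tag{7}$$

Taking $v=u^\star$ in (6) and maximizing over $\lambda$ gives

$$\mathcal L(u^n,\lambda^\star)-\theta^\star+\frac{\|r(u^n)\|^2}{4C\kappa_nca^2}\le\mathcal E_n .$$

Hence $\mathbb E\|r(u^n)\|$ and $\mathbb E|\theta(u^n)-\theta^\star|$ are both $O(\kappa_n)$. If $\mathcal X$ and $\mathcal Y$ are compact, taking $\lambda=\lambda^\star$ shows that $\lambda^n$ has expected dual suboptimality $O(\kappa_n)$.

### 3.1. A Bound for General Step Sizes

Put $\tau_k=\alpha_k/\gamma_k$. We impose the following condition for $1\le k\le n$.

**(C)** We have $2a^2\gamma_k\rho_k\le1$. The sequence $\gamma_k$ is nonincreasing, $\tau_k$ is nondecreasing, and $\alpha_k\rho_k$ is unimodal (possibly monotone). Either $\Delta<\infty$ or $\tau_k$ is constant. In the latter case $(\tau_n-\tau_1)\Delta^2$ is read as $0$.

Fix an integer $1\le m<n$, let $S_k=\sum_{j=k}^n\gamma_j$, and define

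$$K=\tau_1\|x^0-x^\star\|^2+(\tau_n-\tau_1)\Delta^2+\|\lambda^0-\lambda^\star\|^2,$$

$$V=\sum_{k=1}^n\alpha_k\gamma_k,\qquad T=\sum_{k=m+1}^n\frac{\gamma_k^2}{S_k},\qquad \varepsilon=\frac1{\rho_n-\rho_m}+\frac{\tau_n}{\tau_{m+1}\rho_m},$$

$$\mathcal E_n=\sup_{v,\lambda}\Big\{\mathcal L(u^n,\lambda)-\mathcal L(v,\lambda^n)-\frac{\|\lambda-\lambda^\star\|^2+2\tau_n\|x-x^\star\|^2+\tau_n\|r(v)\|^2/a^2}{\rho_n}\Big\}.\tag{8}$$

The choice $(v,\lambda)=(u^\star,\lambda^\star)$ shows that $\mathcal E_n\ge0$.

**Theorem 2** *Under (A1)–(A3) and (C),*

$$\mathbb E\,\mathcal E_n\le6\varepsilon K+168\,G^2(\varepsilon V+T).$$

*If (A4) also holds, then with probability at least $1-\delta$,*

$$\mathcal E_n\le6\varepsilon K+464\,G^2(\varepsilon V+T)\big(1+\ln(4/\delta)\big).$$

The proof rests on three pathwise lemmas, which assume (A1)–(A3) and (C). We abbreviate

$$r^k=r(u^k),\qquad s^k=x^k-x^{k-1},\qquad \ell^k=\lambda^k-\lambda^\star,\qquad \hat f^k=\hat f(x^{k-1},\xi^k),$$

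$$\zeta^k=\hat f^k-F'(x^{k-1}),\qquad H_k=(G+\|\hat f^k\|)^2,\qquad \Psi_k(v)=\mathcal L_{\rho_k}(v,\lambda^{k-1})-\theta^\star .$$

Note that $\|\zeta^k\|^2\le H_k$ and that $\Psi_k$ is convex.

**Lemma 1** *For every $v=(x,y)\in\mathcal X\times\mathcal Y$,*

$$\Psi_k(u^k)\le\min\{\Psi_k(v),\ \mathcal L(v,\mu^k)-\theta^\star\}+Q_k(x),$$

*where*

$$Q_k(x)=\frac{\|x^{k-1}-x\|^2-\|x^k-x\|^2}{2\gamma_k}+\gamma_kH_k-\langle\zeta^k,x^{k-1}-x\rangle .$$

*Proof.* The optimality conditions of (3) and (4) give

$$g(y^k)-g(y)-\langle\mu^k,B(y^k-y)\rangle\le0,$$

$$\langle\hat f^k-A^T\mu^k,x^k-x\rangle\le\frac{\|x^{k-1}-x\|^2-\|x^k-x\|^2-\|s^k\|^2}{2\gamma_k}.$$

Since $F$ is convex and $G$-Lipschitz,

$$F(x^k)-F(x)\le G\|s^k\|+\langle F'(x^{k-1}),x^{k-1}-x\rangle\le\langle\hat f^k,x^k-x\rangle+\sqrt{H_k}\,\|s^k\|-\langle\zeta^k,x^{k-1}-x\rangle .$$

We add these three inequalities and use

$$\frac{\rho_k}2\|As^k\|^2\le\frac{\|s^k\|^2}{4\gamma_k},\qquad \sqrt{H_k}\,\|s^k\|\le\gamma_kH_k+\frac{\|s^k\|^2}{4\gamma_k}.$$

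This yields

$$\mathcal L(u^k,\mu^k)+\tfrac{\rho_k}2\|As^k\|^2\le\mathcal L(v,\mu^k)+Q_k(x).\tag{9}$$

Let $w=r^k-As^k$, so that $\mu^k=\lambda^{k-1}-\rho_kw$. For every $u$,

$$\mathcal L_{\rho_k}(u,\lambda^{k-1})=\mathcal L(u,\mu^k)+\tfrac{\rho_k}2\|r(u)-w\|^2-\tfrac{\rho_k}2\|w\|^2.\tag{10}$$

By (9) and (10) at $u=u^k$,

$$\mathcal L_{\rho_k}(u^k,\lambda^{k-1})\le\mathcal L(v,\mu^k)-\tfrac{\rho_k}2\|w\|^2+Q_k(x).$$

The quantity $\mathcal L(v,\mu^k)-\frac{\rho_k}2\|w\|^2$ is at most $\mathcal L(v,\mu^k)$. By (10) at $u=v$, it is also at most $\mathcal L_{\rho_k}(v,\lambda^{k-1})$. ∎

Next we bound the iterates and the dual gap. With $Z_0=0$ and $N_0=0$, set

$$Z_j=\sum_{k=1}^j\alpha_k\zeta^k,\qquad d^j=x^\star-x^j+\frac{Z_j}{\tau_n},\qquad N_j=\sum_{k=1}^j\alpha_k\langle\zeta^k,d^{k-1}\rangle,$$

$$W=K+3\sum_{k=1}^n\alpha_k\gamma_kH_k+2\max_{0\le j\le n}N_j .$$

**Lemma 2** *For $0\le j\le n$,*

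$$\tau_n\|x^j-x^\star\|^2+\frac{\|Z_j\|^2}{\tau_n}+\|\ell^j\|^2+\sum_{k=1}^j\alpha_k\rho_{k-1}\|r^k\|^2\le W.\tag{11}$$

*Moreover, for every $v=(x,y)\in\mathcal X\times\mathcal Y$,*

$$\rho_n\big(\theta^\star-\mathcal L(v,\lambda^n)\big)\le\tfrac32W+\tfrac32\tau_n\|x-x^\star\|^2+\frac{\tau_n\|r(v)\|^2}{2a^2}.\tag{12}$$

*Proof.* We have $\Psi_k(u^k)\ge-\langle\ell^{k-1},r^k\rangle+\frac{\rho_k}2\|r^k\|^2$. Together with (5) and $\rho_k-\alpha_k=\rho_{k-1}$, this gives

$$2\alpha_k\Psi_k(u^k)\ge\|\ell^k\|^2-\|\ell^{k-1}\|^2+\alpha_k\rho_{k-1}\|r^k\|^2.$$

Since $\tau_k$ is nondecreasing,

$$\sum_{k=1}^j\tau_k\big(\|x^{k-1}-x\|^2-\|x^k-x\|^2\big)\le\tau_1\|x^0-x\|^2+(\tau_n-\tau_1)\Delta^2-\tau_n\|x^j-x\|^2.$$

Expanding $\|Z_j\|^2$ and using $\alpha_k^2/\tau_n\le\alpha_k\gamma_k$ gives

$$-2\sum_{k=1}^j\alpha_k\langle\zeta^k,x^{k-1}-x\rangle\le2N_j+\sum_{k=1}^j\alpha_k\gamma_kH_k-\frac{\|Z_j\|^2}{\tau_n}+2\langle Z_j,x-x^\star\rangle .$$

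Multiply Lemma 1 by $2\alpha_k$, keep the second entry of the minimum, and sum over $k\le j$. The last three displays give

$$\begin{aligned}&\tau_n\|x^j-x\|^2+\frac{\|Z_j\|^2}{\tau_n}+\|\ell^j\|^2+\sum_{k=1}^j\alpha_k\rho_{k-1}\|r^k\|^2+2\sum_{k=1}^j\alpha_k\big(\theta^\star-\mathcal L(v,\mu^k)\big)\\&\quad\le K+3\sum_{k=1}^j\alpha_k\gamma_kH_k+2N_j+\tau_1\big(\|x^0-x\|^2-\|x^0-x^\star\|^2\big)+2\langle Z_j,x-x^\star\rangle .\end{aligned}\tag{13}$$

Taking $v=u^\star$ proves (11), because $\mathcal L(u^\star,\mu^k)=\theta^\star$.

For general $v$, take $j=n$ in (13). We use $2\langle Z_n,x-x^\star\rangle\le\|Z_n\|^2/\tau_n+\tau_n\|x-x^\star\|^2$, the bound $\|x^0-x\|^2\le2\|x^0-x^\star\|^2+2\|x-x^\star\|^2$, and $\tau_1\|x^0-x^\star\|^2\le W$. This gives

$$\sum_{k=1}^n\alpha_k\big(\theta^\star-\mathcal L(v,\mu^k)\big)\le W+\tfrac32\tau_n\|x-x^\star\|^2.\tag{14}$$

Let $\sigma_k=\alpha_k\rho_k$. By (4), (5) and $\rho_k=\rho_{k-1}+\alpha_k$,

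$$\alpha_k\mu^k=\rho_k\lambda^k-\rho_{k-1}\lambda^{k-1}+\sigma_kAs^k,\qquad\text{so}\qquad\sum_{k=1}^n\alpha_k\mu^k=\rho_n\lambda^n+A\sum_{k=1}^n\sigma_ks^k.\tag{15}$$

With the convention $\sigma_0=\sigma_{n+1}=0$, summation by parts gives

$$\sum_{k=1}^n\sigma_ks^k=\sum_{k=0}^n(\sigma_k-\sigma_{k+1})(x^k-x^\star).$$

By (C), $\sum_{k=0}^n|\sigma_k-\sigma_{k+1}|=2\max_k\sigma_k\le\tau_n/a^2$. Hence (11) gives $\|A\sum_k\sigma_ks^k\|\le\sqrt{\tau_nW}/a$.

Since $\mathcal L(v,\cdot)$ is affine, (15) shows that the left sides of (12) and (14) differ by at most

$$\frac{\sqrt{\tau_nW}\,\|r(v)\|}{a}\le\frac W2+\frac{\tau_n\|r(v)\|^2}{2a^2}.$$

This proves (12). ∎

Identity (15) explains the parameter rule. Up to a small correction, the ordinary multiplier update already forms a weighted mean of the estimates $\mu^k$. The primal variables have no such identity, and we treat them with a moving comparison point that is used only in the analysis.

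For $m<k\le n$, let

$$t_k=\gamma_k/S_k,\qquad z^m=u^\star,\qquad z^k=(1-t_k)z^{k-1}+t_ku^k.$$

Since $t_n=1$, we have $z^n=u^n$. Let $p^k$ be the $x$-part of $z^k$, put $e^k=x^k-p^k$, and define

$$\tilde N=-\sum_{k=m+1}^n\Big(t_k\langle\zeta^k,e^{k-1}\rangle+\frac{t_k^2\|e^{k-1}\|^2}{2\gamma_k}\Big).$$

**Lemma 3** *For every $\lambda$,*

$$\mathcal L(u^n,\lambda)-\theta^\star\le\tfrac32\varepsilon W+\sum_{k=m+1}^nt_k\gamma_kH_k+\tilde N+\frac{W+\|\lambda-\lambda^\star\|^2}{\rho_n}.$$

*Proof.* Since $\Psi_{m+1}(z^m)=0$,

$$\Psi_n(u^n)=\sum_{k=m+1}^n\big[\Psi_k(z^k)-\Psi_k(z^{k-1})\big]+\sum_{k=m+1}^{n-1}\big[\Psi_{k+1}(z^k)-\Psi_k(z^k)\big].\tag{16}$$

*The first sum.* By convexity and Lemma 1, its $k$th term is at most

$$t_k\big[\Psi_k(u^k)-\Psi_k(z^{k-1})\big]\le t_kQ_k(p^{k-1}).$$

Put $J_k=(1+t_k)\|e^{k-1}\|^2/(2S_k)$ for $m<k\le n$, and $J_{n+1}=0$. For $k<n$ we have $e^k=(S_{k+1}/S_k)(x^k-p^{k-1})$. Since $\gamma_k\ge\gamma_{k+1}$, it follows that

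$$\frac{\|x^k-p^{k-1}\|^2}{2S_k}=\Big(1+\frac{\gamma_k}{S_{k+1}}\Big)\frac{\|e^k\|^2}{2S_{k+1}}\ge J_{k+1}.$$

For $k=n$ the left side is trivially at least $J_{n+1}$. Thus

$$t_kQ_k(p^{k-1})\le J_k-J_{k+1}+t_k\gamma_kH_k-t_k\langle\zeta^k,e^{k-1}\rangle-\frac{t_k^2\|e^{k-1}\|^2}{2\gamma_k}.$$

By (11) and $\tau_nS_{m+1}\ge\rho_n-\rho_m$,

$$J_{m+1}\le\frac{\|x^m-x^\star\|^2}{S_{m+1}}\le\frac W{\rho_n-\rho_m}.$$

The first sum in (16) is therefore at most $W/(\rho_n-\rho_m)+\sum_{k>m}t_k\gamma_kH_k+\tilde N$.

*The second sum.* Let $q_k=\|r(z^k)\|^2$, so that $q_m=0$. Both $\alpha_k$ and $\alpha_{k+1}$ are at most $\tau_n\gamma_k$. Hence

$$\Psi_{k+1}(z^k)-\Psi_k(z^k)=\alpha_k\langle r^k,r(z^k)\rangle+\tfrac{\alpha_{k+1}}2q_k\le\tau_n\gamma_k\big(\tfrac12\|r^k\|^2+q_k\big).$$

Convexity gives $q_k\le(1-t_k)q_{k-1}+t_k\|r^k\|^2$. Multiplying by $S_k$, with $S_{n+1}=0$, we obtain

$$\gamma_kq_k+S_{k+1}q_k\le S_kq_{k-1}+\gamma_k\|r^k\|^2.$$

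This telescopes to $\sum_{k>m}\gamma_kq_k\le\sum_{k>m}\gamma_k\|r^k\|^2$. By (11), the second sum in (16) is thus at most

$$\frac32\tau_n\sum_{k>m}\gamma_k\|r^k\|^2\le\frac{3\tau_n}{2\tau_{m+1}\rho_m}\sum_{k>m}\alpha_k\rho_{k-1}\|r^k\|^2\le\frac{3\tau_nW}{2\tau_{m+1}\rho_m}.$$

*Passing to $\mathcal L$.* Finally,

$$\mathcal L(u^n,\lambda)-\theta^\star-\Psi_n(u^n)=\langle\lambda^{n-1}-\lambda,r^n\rangle-\tfrac{\rho_n}2\|r^n\|^2\le\frac{\|\lambda^{n-1}-\lambda\|^2}{2\rho_n}\le\frac{W+\|\lambda-\lambda^\star\|^2}{\rho_n},$$

where the last step uses (11). Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.* We have $\varepsilon\ge4/\rho_n$. Adding (12), divided by $\rho_n$, to Lemma 3 therefore gives

$$\mathcal E_n\le3\varepsilon W+\sum_{k>m}t_k\gamma_kH_k+\tilde N.\tag{17}$$

Also, (11) gives $\|d^j\|^2\le2W/\tau_n$, so

$$\sum_{k=1}^n\alpha_k^2\|d^{k-1}\|^2\le2VW.\tag{18}$$

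*Expectation.* Given $\xi^1,\dots,\xi^{k-1}$, the vectors $d^{k-1}$ and $e^{k-1}$ are fixed. Under the same conditioning, $\zeta^k$ has mean zero and second moment at most $G^2$, and $H_k$ has mean at most $4G^2$.

Induction on $j$ in (13), with $v=u^\star$, shows that every $x^j$ and $N_j$ is square integrable. In particular, $\mathbb EW<\infty$ and $\mathbb E\tilde N\le0$. Doob's $L^2$ inequality and (18) give

$$2\,\mathbb E\max_jN_j\le4\sqrt{2G^2V\,\mathbb EW}\le\tfrac12\mathbb EW+16G^2V.$$

Hence $\mathbb EW\le2K+56G^2V$, and the first claim follows from (17).

*High probability.* Put $L=\ln(4/\delta)$. Since $H_k\le2G^2+2\|\hat f^k\|^2$, assumption (A4) implies that $\exp(H_k/(4G^2))$ has conditional mean at most $e$. By Jensen's and Markov's inequalities, each of the bounds

$$\sum_{k=1}^n\alpha_k\gamma_kH_k\le4G^2V(1+L),\qquad\sum_{k>m}t_k\gamma_kH_k\le4G^2T(1+L)$$

fails with probability at most $\delta/4$.

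A centered variable $X$ with $\mathbb E e^{X^2/\sigma^2}\le e$ satisfies $\mathbb Ee^X\le e^{\sigma^2}$. For $\sigma\le1$ this follows from $e^X\le X+e^{X^2}$, and for $\sigma>1$ from $X\le\sigma^2/2+X^2/(2\sigma^2)$.

Consequently, if each vector $\phi^k$ is determined by $\xi^1,\dots,\xi^{k-1}$, then $\exp(\langle\zeta^k,\phi^k\rangle-4G^2\|\phi^k\|^2)$ has conditional mean at most one. For any $\eta>0$, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/4$,

$$\sum_{k\le j}\langle\zeta^k,\phi^k\rangle\le4\eta G^2\sum_{k\le j}\|\phi^k\|^2+\frac L\eta\quad\text{for all }j.$$

We apply this twice.

1. Take $\phi^k=\alpha_kd^{k-1}$ and $\eta=1/(32G^2V)$. By (18), $\max_jN_j\le W/4+32G^2VL$. Hence $W\le2K+152G^2V(1+L)$.
2. Take $\phi^k=-t_ke^{k-1}$ for $k>m$, zero otherwise, and $\eta=1/(8G^2\gamma_{m+1})$. This gives $\tilde N\le8G^2\gamma_{m+1}L$. Moreover, $\gamma_{m+1}\le V/\rho_m\le\varepsilon V$.

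All four events hold together with probability at least $1-\delta$. Substituting into (17) proves the second claim. ∎

### 3.2. Proof of Theorem 1

We apply Theorem 2 with $m=\lfloor n/2\rfloor\ge n/3$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

*Schedule S1.* Here $\tau_k=\tau=1/(2a^2c^2)$, $\gamma_k\le c/\sqrt n$ and $\rho_k\le\tau c\sqrt n$. Thus $2a^2\gamma_k\rho_k\le1$. The sequences $\alpha_k$ and $\rho_k$ are positive and concave, so their product is log-concave and hence unimodal. This verifies (C).

Direct summation gives

$$\rho_m\ge\frac{\tau c\sqrt n}6,\qquad\rho_n-\rho_m\ge\frac{\tau c\sqrt n}8,\qquad V\le\tau c^2,\qquad\frac{\gamma_k^2}{S_k}\le\frac{2c}{n^{3/2}}.$$

Therefore $\varepsilon\le14/(\tau c\sqrt n)$ and $T\le2c/\sqrt n$.

*Schedules S2 and S3.* Let $h_k=\ln(ek)$ for S2 and $h_k=1$ for S3, and put $\beta=1/(4a^2c)$. Then

$$\gamma_k=\frac c{\sqrt{kh_k}},\qquad\alpha_k=\beta\sqrt{\frac{h_k}k},\qquad\rho_k\le\beta\sqrt{h_k}\,(2\sqrt k-1).$$

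Thus $2a^2\gamma_k\rho_k\le1$. Since $\sqrt{k+1}\,(2\sqrt k-1)\le2k$, we also have

$$\frac{\rho_{k+1}}{\rho_k}\ge1+\frac1{2k}\ge\sqrt{\frac{k+1}k}\ge\frac{\alpha_k}{\alpha_{k+1}}.$$

So $\alpha_k\rho_k$ is nondecreasing, and (C) holds.

For $n/6\le k\le n$ we have $h_k\gtrsim h_n$. It follows that $\rho_m$ and $\rho_n-\rho_m$ are both $\gtrsim\beta\sqrt{nh_n}$, and that $\tau_n/\tau_{m+1}\lesssim1$. Using $S_k\ge(n+1-k)\gamma_n$, we obtain

$$\varepsilon\lesssim\frac{a^2c}{\sqrt{nh_n}},\qquad V\le\frac{\ln(en)}{4a^2},\qquad T\le\frac{\gamma_{m+1}^2}{\gamma_n}\ln(en)\lesssim\frac{c\ln(en)}{\sqrt{nh_n}}.$$

*Conclusion.* In all three cases,

$$\varepsilon\lesssim ca^2\kappa_n,\qquad\varepsilon\tau_n\lesssim\kappa_n/c,\qquad\varepsilon V+T\lesssim c\kappa_n,\qquad K\le\tau_nD_0^2+\|\ell^0\|^2.$$

Theorem 2 now gives the stated bounds on $\mathcal E_n$. Since $1/\rho_n\le\varepsilon/4$, the term subtracted in (8) is $\lesssim\kappa_n\omega(v,\lambda)$. This proves (6). ∎

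### 3.3. Application to Power Procurement

In the procurement model [1, Eq. (14)], the bids, the slack variables and the imbalance variable range over unbounded sets. Schedules S1 and S3 allow this directly.

Suppose that the demand and generation have finite means, the bidding cost is finite and convex, and an optimal solution exists. The constraints are polyhedral, so there is a saddle point. The matrix $B$ has full column rank, so (3) has a unique solution. The stochastic subgradients are bounded in terms of the imbalance prices, so (A2) and (A4) hold. With i.i.d. samples, Theorem 1 therefore applies to the final bids, load schedules and multipliers.

## 4. LOWER BOUNDS AND DISCUSSIONS

Both examples below have $B=0$ and $g=0$. The $y$-step then plays no role, and the order of the primal updates is irrelevant. We first show that the parameters of [1] must be changed.

**Proposition 1** *Let $\rho>0$, $\mathcal X=[-3,3]$, $A=1$, $b=0$ and $f(x,\xi)=\rho\xi x$, where $\xi=\pm1$ with equal probability. Run the SADMM of [1] with (2) from $x^0=\lambda^0=0$. Then the gap*

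$$\sup_{x\in\mathcal X}\big[\mathcal L(x^n,0)-\mathcal L(x,\lambda^n)\big]=3|\lambda^n|$$

*does not tend to zero in expectation.*

*Proof.* Put $\chi_k=\rho\gamma_k\le1/2$ and $\nu^k=\lambda^k/\rho$. Without the projection, the iteration is

$$x^{k+1}=(1-\chi_k)x^k+\chi_k(\nu^k-\xi^{k+1}),\qquad\nu^{k+1}=\nu^k-x^{k+1}.$$

Consider the norm given by $\|(x,\nu)\|_k^2=x^2+\chi_k\nu^2/(1-\chi_k)$, which is nonincreasing in $k$. The linear part of the update multiplies the squared norm by exactly $1-\chi_k$. The noise has squared norm $\chi_k^2/(1-\chi_k)\le2\chi_k^2$. Since $\sqrt{1-\chi_k}\le1-\chi_k/2$, induction gives $\|(x^k,\nu^k)\|_k\le2\sqrt2$. The projection is therefore never active.

The same two identities show that $Y_k=\mathbb E[(\nu^k)^2+(1-\chi_k)(x^k)^2/\chi_k]$ satisfies $Y_{k+1}\ge(1-\chi_k)Y_k+\chi_k$. As $\sum_k\chi_k=\infty$, we get $\liminf_kY_k\ge1$.

Suppose that $\mathbb E(\nu^k)^2\to0$. Then $\mathbb E(x^k)^2\ge\chi_k/2$ for large $k$, and $I_k:=\mathbb E[\nu^kx^k]\to0$. But the iteration gives

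$$\mathbb E(x^{k+1})^2=I_k-I_{k+1}+\chi_k\big(\mathbb E(\nu^k)^2-I_k\big).$$

Summing yields $\sum_{k\le n}\mathbb E(x^k)^2=o(\sum_{k\le n}\chi_k)$, a contradiction.

Finally, $\nu^n$ is a linear combination of independent signs. Khintchine's inequality gives $\mathbb E|\nu^n|\ge(\mathbb E(\nu^n)^2/2)^{1/2}$, which completes the proof. ∎

Next we examine (7). The term $GD/\sqrt n$ is necessary for every stochastic first-order method, already when $A=0$ [2]. The term $aRD/\sqrt n$ is a real price of dropping the average, since averaged methods can make it of order $1/n$ [5]. The following result shows that no schedule within the usual step size restriction avoids it. A related bound for time-invariant methods appears in [19].

**Proposition 2** *Fix $a,D,R>0$ and $n\ge1$. In (3)–(5), allow arbitrary deterministic $\gamma_k,\rho_k>0$ and $\alpha_k\in\mathbb R$, subject only to $2a^2\gamma_k\rho_k\le1$. There are a noise-free instance with $\|A\|=a$ and a starting point with $\|x^0-x^\star\|\le D$ and $\|\lambda^0-\lambda^\star\|\le R$ such that*

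$$\mathrm{Gap}_n\ge\frac{aRD}{\sqrt{2n}}.$$

*Proof.* Take $\mathcal X=\mathbb R^2$, $F=0$, $b=0$ and $A=\operatorname{diag}(a,s)$ with $s=a/\sqrt n$. The origin is the saddle point. Start the first coordinates of $x$ and $\lambda$ at zero, where they remain. The second coordinates evolve by

$$x^k=(1-\gamma_k\rho_ks^2)x^{k-1}+\gamma_ks\lambda^{k-1},\qquad\lambda^k=\lambda^{k-1}-\alpha_ksx^k.$$

This linear map has determinant $1-\gamma_k\rho_ks^2\ge1-1/(2n)$, whatever the value of $\alpha_k$. The $n$-step map therefore has determinant at least $1/2$, also in the coordinates $(x/D,\lambda/R)$. One of its two columns in these coordinates has norm at least $1/\sqrt2$. Starting accordingly from $(D,0)$ or $(0,R)$, we obtain

$$\mathrm{Gap}_n=sRD\Big(\frac{|x^n|}D+\frac{|\lambda^n|}R\Big)\ge\frac{aRD}{\sqrt{2n}}.\qquad∎$$

Thus the best worst-case expected last-iterate gap among these schedules has order $D(G+aR)/\sqrt n$, and S1 attains it.

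The horizon in S1 cannot simply be dropped. When $A=B=0$, Algorithm 1 is the projected subgradient method. For that method, even with exact subgradients on a bounded set, no step sequence fixed in advance has a worst-case last-iterate error of smaller order than $\sqrt{\log n/n}$ at all times [14]. Schedule S2 matches this order. If an earlier iterate may be reported, one can run S1 with horizons $2,4,8,\dots$ from the same starting point and keep the latest completed run. After $N\ge2$ samples that run has horizon above $N/4$, so its final iterate satisfies (6) with rate $O(1/\sqrt N)$.

In summary, under (A1)–(A3), tying the dual step size to the growth of the penalty moves the primal-dual guarantee of SADMM from the averaged iterates to the last iterate. The rate is $O(1/\sqrt n)$ for a known horizon, with no compactness assumption. Without a horizon, on a bounded $\mathcal X$, only the unavoidable factor $\sqrt{\log n}$ is lost. It remains open whether S3 is optimal on unbounded sets, and whether steps that violate $2a^2\gamma_k\rho_k\le1$ can reduce the term $aRD/\sqrt n$.
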